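# The Minimax Approximation Ratio of Submodular Maximization from Few Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner sees $n$ monotone submodular functions drawn from an unknown distribution and must choose $k$ of $N$ items with large expected value. We determine the best approximation ratio it can guarantee. Suppose single items are worth at most $1$ and the optimum is at least $rk$, where $r\le 3/4$. For large $k$ and $N/k$, and all $n=o(k\ln(N/k)/r)$, the minimax ratio is
$$1-e^{-\theta}+o(1),\qquad\text{where}\qquad n\cdot \mathrm{kl}(r\,\|\,\theta r)=\ln (N/k).$$
A polynomial-time algorithm attains this ratio under any matroid constraint. Under a cardinality constraint no learner does better, even with unlimited computation. The algorithm rests on a new correlation gap inequality with a relative entropy term. We also show that empirical maximization, greedy, variance regularization and distributionally robust optimization can each need $\Omega(k)$ times as many samples as this algorithm to reach any constant ratio below $1-1/e$.

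## 1 Introduction

Submodular objectives are used to choose seeds in social networks, sites for facilities and summaries of data. In each case one selects $k$ out of $N$ items. When the objective is monotone and can be evaluated, the best ratio attainable with polynomially many evaluations is $1-1/e$ [NWF78, NW78].

Often the objective is an average $f_P=\mathbb E_{f\sim P}f$, and all we know about $P$ is a sample $f_1,\dots,f_n$. Staib, Wilder and Jegelka [SWJ18] studied this fixed-sample problem. They asked whether one can improve on maximizing the empirical mean when $n$ is small, and they proposed penalizing the empirical variance through distributionally robust optimization (DRO). Their work leaves open how well any method can do with $n$ samples, whether the best method is efficient, and whether DRO comes close to it.

We answer these questions in the worst case, for functions with bounded singleton values. **1.** We find the minimax ratio, up to $o(1)$, at every sample size below the scale at which a union bound over all sets takes effect. **2.** We attain it with a polynomial-time algorithm that reads each sample once. Thus additional computation does not help in this range. **3.** We deduce the leading constant in the sample complexity of every ratio below $1-1/e$, and show that ratios above $1-1/e$ cost $\Theta(k)$ times as many samples. **4.** We show that the empirical mean and its variance-regularized and distributionally robust versions all lose a factor of order $k$ in sample size.

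**Related Work.** Stochastic gradient methods for submodular maximization appear in [KLHK17, MHK18]. For influence maximization, [SCK20, SHEN26] bound the number of samples that suffice for ratio $1-1/e-\varepsilon$ in terms of variances. Optimization from sampled *values* of one fixed function [BRS17] is a different model.

The closest algorithms come from online learning [SG08, HLS20, SOTI23], followed by online-to-batch conversion [CCG04]. For a cardinality constraint and constant $r$, the method of Streeter and Golovin [SG08] already reaches $1-1/e-\varepsilon$ with $O(\varepsilon^{-2}\log N)$ samples, so this order of magnitude is not new. These works do not identify the optimal ratio at a given sample size. Like Harvey, Liaw and Soma [HLS20], we run an entropic update over the matroid polytope on a surrogate gradient. Our surrogate extends the Poisson-process proof of the correlation gap [CCPV07] (see also [ADSY10]). Its exponential weighting of scales is in the spirit of non-oblivious local search [FW14].

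Our lower bound starts from functions with one hidden good set, which are used to prove query lower bounds [NW78, V13]. Our learner sees each function in full, so we need exponentially many good sets at once. Dobzinski and Vondrák [DV13] introduced such multi-peak functions and derived a communication barrier of $3/4$ for public projects. We give a different construction that retains the full gap.

That empirical risk minimization can be worse than a one-pass method is known in stochastic convex optimization [SSSS10, F16]. Our example adapts the truncated matroids of Balcan and Harvey [BH18].

## 2 Stochastic Submodular Functions and the Minimax Ratio

Let $|V|=N>k$ and $M=N/k$. All functions $f:2^V\to\mathbb R$ are monotone and submodular, with $f(\emptyset)=0$ and $f(\{j\})\le1$. The last condition fixes the unit of value: it sets the parameter $b$ of [SWJ18] to $1$. Write $f(j\mid S)=f(S\cup\{j\})-f(S)$, which lies in $[0,1]$.

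### 2.1 The learning problem

For a distribution $P$ over such functions, let $\mathrm{OPT}=\max_{|S|\le k}f_P(S)$. Let $\mathcal P_r$ be the class of distributions with $\mathrm{OPT}\ge rk$. Some lower bound on OPT is necessary, since otherwise all samples could be zero.

A *learner* is any randomized map from the complete value tables of i.i.d. samples $f_1,\dots,f_n\sim P$ to a set $\hat S$ with $|\hat S|\le k$. Define
$$\mathrm{Ratio}(n)=\sup_{\text{learners}}\ \inf_{P\in\mathcal P_r}\ \frac{\mathbb E f_P(\hat S)}{\mathrm{OPT}}.$$

### 2.2 The minimax ratio

Let $\mathrm{kl}(p\|q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$. On $(0,1]$, the map $\theta\mapsto\mathrm{kl}(r\|\theta r)$ is convex and decreases from $\infty$ to $0$. Hence exactly one $\theta\in(0,1)$ satisfies
$$n\cdot\mathrm{kl}(r\,\|\,\theta r)=\ln M. \tag{1}$$

**Theorem 2.1.** *Let $0<r\le3/4$ and $n\ge1$, and let $\theta$ solve (1). For every $\varepsilon>0$ there are $c,C>0$, depending only on $\varepsilon$, such that the following hold.*

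*(i) $\mathrm{Ratio}(n)\ge1-e^{-\theta}$. The ratio $1-e^{-\theta}-\varepsilon$ is attained in time polynomial in $N$, $n$ and $1/\varepsilon$, using value queries.*

*(ii) If $k,M\ge1/c$ and $n\le ck\ln M/r$, then $\mathrm{Ratio}(n)\le1-e^{-\theta}+\varepsilon$.*

*(iii) If $n\ge Ck\ln(eM)/r$, then $\mathrm{Ratio}(n)\ge1-\varepsilon$.*

Parts (i) and (ii) are the subjects of Sections 3 and 4. Part (iii) is the usual union bound (Appendix A). It shows that the range of $n$ in (ii) has the right order.

Fix $r$ and let $k,M\to\infty$. The theorem gives the following sample complexities.

| Fixed target ratio | Samples necessary and sufficient |
|---|---|
| $1-e^{-\theta}$ with $0<\theta<1$ | $(1+o(1))\,\ln M/\mathrm{kl}(r\Vert\theta r)$ |
| any value in $(1-1/e,\,1)$ | $\Theta(k\ln M/r)$ |

The curve is simplest for small $r$. Put
$$D(u)=u-1-\ln u .$$
Then $\mathrm{kl}(r\|\theta r)/r\to D(\theta)$ as $r\to0$. In this limit, the sample sizes with $nr/\ln M=1$, $10$ and $100$ give minimax ratios of about $0.147$, $0.460$ and $0.579$.

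### 2.3 Empirical and distributionally robust optimization

Let $\hat f=\frac1n\sum_if_i$. The objectives considered in [SWJ18] are
$$\hat f(S),\qquad \hat f(S)-C_1\sqrt{\widehat{\mathrm{Var}}(f(S))/n},\qquad \min_{p\in\mathcal U}\sum_ip_if_i(S). \tag{2}$$
There $\mathcal U$ is a $\chi^2$ ball. We allow any $C_1\ge0$ and any closed set $\mathcal U$ of probability vectors that contains the uniform vector.

**Theorem 2.2.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that, whenever $k,M\ge1/c$, some $P\in\mathcal P_{1/2}$ has the following property. For every sample of size $1\le n\le ck\ln M$, there is a set $\hat S$ with $f_P(\hat S)\le\varepsilon\,\mathrm{OPT}$ such that:*

*(a) greedy applied to $\hat f$ returns $\hat S$;*

*(b) $\hat S$ is the unique maximizer of each objective in (2), even among distributions over sets of expected size at most $k$.*

In (b), a distribution is evaluated by replacing $f_i(S)$ with its expectation. This covers both the mixed strategies and the multilinear relaxation of [SWJ18]. On the same $P$, Theorem 2.1 gives ratio $0.6$ from $O(\ln M)$ samples.

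The proof is in Appendix F. The theorem concerns exact maximizers and greedy, and makes no claim about the iterates of other approximate solvers for (2).

## 3 Algorithmic Approach

In this section the feasible sets are the independent sets of any matroid of rank $k$, and OPT is defined accordingly. We delete loops and write $\mathcal X$ for the base polytope. Running time counts oracle calls and operations on reals, including $\exp$ and $\ln$.

**Multilinear extension.** Let $F(x)$ be the mean of $f$ on a set that contains each $j$ independently with probability $x_j$. We use two known tools.

- Swap rounding turns $x\in\mathcal X$, in polynomial time and without access to $f$, into a random base $S$ with $\mathbb Ef(S)\ge F(x)$ for every submodular $f$ [CVZ10].
- The maximizer of $\langle G,x\rangle-\sum_jx_j\ln x_j$ over $\mathcal X$ is an entropic projection onto a base polytope, and is computable in polynomial time [F80, GGJ16].

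**An entropic correlation gap.** The correlation gap compares $F(x)$ with the value of any random set that has marginals $x$. A learner needs a comparison with sets that have *other* marginals $y$. The natural price is
$$\mathrm{KL}(y\|x)=\sum_j\Big(y_j\ln\frac{y_j}{x_j}-y_j+x_j\Big)=\sum_jy_jD(x_j/y_j),$$
because an entropic update can afford a total of $k\ln M$ of it.

Suppose $\alpha\in(0,1)$ and $\lambda,\nu>0$ satisfy
$$\alpha\le1-e^{-u}+\lambda D(\nu u)\qquad\text{for all }u>0. \tag{3}$$
For $x\in(0,1]^V$ and $y\in(0,\infty)^V$, define a random set $A\sim\mu(x,y)$ in two steps. First draw $s\in[0,-\ln(1-\alpha)]$ with density $e^{-s}/\alpha$. Then include each $j$ independently with probability $1-\exp(-(x_j-sy_j)_+)$.

**Lemma 3.1.** *Under (3),*
$$\alpha\,\mathbb E_{A\sim\mu(x,y)}\Big[f(A)+\sum_jy_jf(j\mid A)\Big]\le F(x)+\lambda\,\mathrm{KL}(y\|\nu x).$$

Every $S$ and $A$ satisfy
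$$f(S)\le f(A)+\sum_{j\in S}f(j\mid A). \tag{4}$$
So the lemma gives $\alpha\,\mathbb Ef(S)\le F(x)+\lambda\mathrm{KL}(y\|\nu x)$ for any random set $S$ with marginals $y$. Taking $y=x$, $\nu=1$ and $\lambda\to\infty$ recovers the classical bound $1-1/e$. The proof is in Appendix B.

**A Frank–Wolfe inner loop.** Lemma 3.1 supplies an affine upper bound on $f$ that is good for one given $y$. The learner needs a single bound that is good for all $y$. Algorithm 1 builds it by repeatedly finding the worst $y$ for the current bound and averaging in a new one. Given $r\in(0,3/4]$ and $\theta\in(0,1)$, it uses
$$\nu=\frac{1-r}{1-\theta r},\qquad\lambda=\frac{\theta e^{-\theta}}{1-\nu\theta},\qquad\alpha=1-e^{-\theta}+\lambda D(\nu\theta). \tag{5}$$

> **Algorithm 1.** Input: $f_1,\dots,f_n$ and parameters $r,\theta,T$.
>
> 1. Set $G\leftarrow0\in\mathbb R^V$.
> 2. For $t=1,\dots,n$:
>    - Set $x^t\leftarrow\arg\max_{x\in\mathcal X}\ \langle G,x\rangle-\sum_jx_j\ln x_j$ and $\bar w\leftarrow0$.
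>    - For $\ell=1,\dots,T$:
>      - set $y_j\leftarrow\nu x^t_je^{\bar w_j/\lambda}$ for all $j$, and draw $A\sim\mu(x^t,y)$;
>      - set $\bar w_j\leftarrow(1-1/\ell)\bar w_j+\alpha f_t(j\mid A)/\ell$ for all $j$.
>    - Set $G\leftarrow G+\bar w/\lambda$.
> 3. Choose $t\in[n]$ uniformly and return the swap rounding $\hat S$ of $x^t$.

**Theorem 3.1.** *Let $r\le3/4$. If $\mathrm{OPT}\ge rk$ and $n\cdot\mathrm{kl}(r\|\theta r)\ge\ln M$, then Algorithm 1 makes at most $nT(N+1)$ value queries and satisfies*
$$\mathbb Ef_P(\hat S)\ge\Big(1-e^{-\theta}-\frac{6(1+\ln T)}{r\theta^2T}\Big)\mathrm{OPT}.$$

The error term can be made arbitrarily small without further samples. For large $M$, the learner also need not know $r$.

**Corollary 3.1.** *For every $\varepsilon\in(0,1)$ and $M\ge M_0(\varepsilon)$, one polynomial-time learner achieves ratio $1-e^{-\theta}-\varepsilon$ on $\mathcal P_r$ for all $r\le3/4$ simultaneously, where $\theta$ solves (1).*

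Both results are proved in Appendix C.

**Comparison with previous algorithms.** In our normalization, online greedy [SG08] guarantees $(1-1/e)\mathrm{OPT}-O(k\sqrt{\ln N/n})$ under a cardinality constraint. The matroid bound of [HLS20] is stated for functions of bounded range. Rescaled to range $k$, its error is $O(k\sqrt{k\ln M/n})$. Theorem 3.1 covers all matroids and gives a positive ratio at every sample size. By Theorem 2.1(ii), its curve cannot be raised.

## 4 Hard Instances

### 4.1 General submodular functions

The lower bound combines two obstacles. The first is a function with many peaks, which behaves like $1-e^{-u}$ away from them.

**Lemma 4.1.** *Let $0<\gamma\le1/10$ and $Q=\lceil4/\gamma^2\rceil$. There is $\delta=\delta(\gamma)\in(0,1)$ with the following property. Let $R\ge1/\gamma$, and let $\mathcal T$ be a family of subsets of a finite set $W$ whose pairwise intersections have size at most $\delta R$. Call $C$* heavy *for $S$ if $|S\cap C|>\gamma R$. Then any $S$ with $|S|\le2R/\gamma$ has fewer than $Q$ heavy sets in $\mathcal T$. Moreover, there is a monotone submodular $g_{\mathcal T}:2^W\to[0,R]$, with $g_{\mathcal T}(\emptyset)=0$ and singleton values at most $1$, such that:*

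*(a) $g_{\mathcal T}(S)\le R(1-e^{-|S|/R})$ if no member of $\mathcal T$ is heavy for $S$;*

*(b) $g_{\mathcal T}(S)\ge(1-5\gamma)R$ if $|S\cap C|\ge R$ for some $C\in\mathcal T$.*

We place the peaks at codewords. One hidden codeword is a peak in every nonzero sample, and every other codeword is a peak with a small constant probability. A sample then reveals only $O(1)$ bits about the hidden codeword, so the learner misses the peaks of a fresh function.

The second obstacle gives each item many copies. One copy is active with probability about $r$, and the rest with probability about $\theta r$. Equation (1) marks the sample size at which the better copy becomes recognizable. Below it, the learner collects only a $\theta$ fraction of the optimum's active items, and property (a) turns this into the ratio $1-e^{-\theta}$. Appendices D and E give the proofs.

### 4.2 Coverage functions

The samples in influence maximization are coverage functions. For these the barrier at $1-1/e$ persists in a weaker form.

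**Proposition 4.1.** *For every $\varepsilon\in(0,1)$ there is a prime $q$ such that the following holds for all $d\ge1$, with $k=q^d$ and $N=qk$. Every learner with $n\le\varepsilon d$ samples has ratio at most $1-1/e+4\varepsilon$ on some distribution over weighted coverage functions with $\mathrm{OPT}=k$.*

On these instances, Theorem 3.1 reaches any fixed ratio below $1-1/e$ with a number of samples independent of $k$. The proof is in Appendix G.

## 5 Conclusion

With few samples, the best possible ratio for stochastic submodular maximization is $1-e^{-\theta}$, and a polynomial-time algorithm attains it. In the worst case this algorithm saves a factor of order $k$ in sample size over the empirical mean, while DRO over reweightings of the sample does not.

We have not determined the curve for $r>3/4$, the sample complexity of the ratio $1-1/e$ itself, or the constants above $1-1/e$. It is also open whether the jump at $1-1/e$ is polynomial in $k$ for coverage functions.

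## A Tail Bound and Two Elementary Facts

*Proof of Theorem 2.1(iii).* For feasible $S$, the variable $f(S)$ lies in $[0,k]$ and has mean at most OPT. For $\varepsilon\le1$, the Chernoff bound gives
$$\Pr\big[|\hat f(S)-f_P(S)|>\varepsilon\,\mathrm{OPT}/4\big]\le2e^{-nr\varepsilon^2/48}.$$
There are at most $(eM)^k$ feasible sets. For large $C$, with probability at least $1-\varepsilon/2$ none of them deviates this much. The maximizer of $\hat f$ then has ratio at least $1-\varepsilon/2$. ∎

**Fact A.1.** *If $0<a\le b-\xi$ and $b\le1$, with $\xi>0$, then $\mathrm{kl}(r\|br)\le(1-\xi)\,\mathrm{kl}(r\|ar)$.*

*Proof.* The map $u\mapsto\mathrm{kl}(r\|ur)$ is convex and vanishes at $1$, and $(1-b)/(1-a)\le1-\xi$. ∎

We identify a word $z\in[L]^k$ with the set $\{(i,z_i):i\in[k]\}$.

**Fact A.2.** *If $0<\zeta<1$ and $L\ge4^{1/\zeta}$, there are at least $L^{\zeta k/2}$ words whose pairwise intersections have size at most $\zeta k$.*

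*Proof.* A word agrees in more than $\zeta k$ places with at most $2^kL^{(1-\zeta)k}$ words. Greedy selection therefore finds at least $(L^\zeta/2)^k$ words. ∎

## B The Entropic Correlation Gap

*Proof of Lemma 3.1.* Let $\tau=-\ln(1-\alpha)$ and $u_j=x_j/y_j$. Let $A_s$ be the random set at a fixed value of $s$, and put $\varphi(s)=\mathbb Ef(A_s)$.

If a set $A$ contains each $j$ independently with probability $1-e^{-z_j}$, then
$$\partial_{z_j}\mathbb Ef(A)=e^{-z_j}\,\mathbb Ef(j\mid A\setminus\{j\})=\mathbb Ef(j\mid A).$$
Hence $\varphi$ is Lipschitz, and away from the points $u_j$,
$$-\varphi'(s)=\sum_{j:\,u_j>s}y_j\,\mathbb Ef(j\mid A_s).$$
For the remaining $j$ we use $f(j\mid A_s)\le1$. The left side of the lemma is therefore at most
$$\int_0^\tau e^{-s}\Big(\varphi(s)-\varphi'(s)+\sum_{j:\,u_j\le s}y_j\Big)ds=\varphi(0)-e^{-\tau}\varphi(\tau)+\sum_jy_j\big(e^{-u_j}-e^{-\tau}\big)_+ .$$
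We have $\varphi(\tau)\ge0$. Also $\varphi(0)\le F(x)$, because $1-e^{-x_j}\le x_j$ and $f$ is monotone. Finally, (3) gives
$$e^{-u_j}-e^{-\tau}=\alpha-(1-e^{-u_j})\le\lambda D(\nu u_j).$$
Since $D\ge0$ and $\sum_jy_jD(\nu u_j)=\mathrm{KL}(y\|\nu x)$, the lemma follows. ∎

## C Analysis of Algorithm 1

### C.1 The parameters

Since $r\le3/4$, we have $1/4\le\nu<1$. The right side of (3) has derivative $e^{-u}-\lambda(1-\nu u)/u$. This is positive for $u\ge1/\nu$. On $(0,1/\nu)$ it has the sign of $ue^{-u}/(1-\nu u)-\lambda$.

The function $ue^{-u}/(1-\nu u)$ is nondecreasing on that interval, because its logarithmic derivative is
$$\frac1u+\frac1{1/\nu-u}-1\ge4\nu-1\ge0 .$$
It equals $\lambda$ at $u=\theta$. So the right side of (3) is minimized at $\theta$, and the parameters (5) satisfy (3). Clearly $\alpha>0$, and taking $u=1/\nu$ in (3) shows $\alpha<1$.

Next, (3) implies $\alpha\le u+\lambda D(\nu u)$. At $u=\lambda/(1+\lambda\nu)$ this reads $\alpha\le\lambda\ln(1+1/(\lambda\nu))$. Since $\lambda\ge\theta/e$,
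$$\frac\nu\lambda e^{\alpha/\lambda}\le\frac1\lambda\Big(1+\frac1\lambda\Big)\le\frac{12}{\theta^2}. \tag{6}$$
Finally, $\nu(1-\theta r)=1-r$ gives
$$rD(\nu\theta)-D(\nu)=(1-r)\ln\nu-r\ln\theta=\mathrm{kl}(r\|\theta r). \tag{7}$$

### C.2 The inner loop

Fix $f=f_t$ and $x=x^t$. All coordinates of $x$ are positive, because $\mathcal X$ contains a positive point and $-z\ln z$ has infinite slope at $0$. Define
$$\Gamma(w)=\lambda\nu\sum_jx_j\big(e^{w_j/\lambda}-1\big).$$
For the set $A$ drawn in step $\ell$, let $a_\ell=\alpha f(A)$ and $w_\ell=(\alpha f(j\mid A))_j\in[0,\alpha]^V$. Let $\bar a_\ell$ and $\bar w_\ell$ be the averages of the first $\ell$ terms, with $\bar w_0=0$.

The vector $y$ used in step $\ell$ is $\nabla\Gamma(\bar w_{\ell-1})$. Substitution shows that
$$\Gamma(\bar w_{\ell-1})=\langle y,\bar w_{\ell-1}\rangle-\lambda\mathrm{KL}(y\|\nu x).$$
By (6), on $[0,\alpha]^V$ the second derivative of $\Gamma$ in any direction from $[-1,1]^V$ is at most $12k/\theta^2$. Apply Taylor's theorem to the step $\bar w_\ell-\bar w_{\ell-1}=(w_\ell-\bar w_{\ell-1})/\ell$ and multiply by $\ell$:
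$$\ell\,\Gamma(\bar w_\ell)\le(\ell-1)\Gamma(\bar w_{\ell-1})+\langle y,w_\ell\rangle-\lambda\mathrm{KL}(y\|\nu x)+\frac{6k}{\theta^2\ell}.$$
Add $a_\ell$ to both sides, apply Lemma 3.1 conditionally on the earlier steps, and sum over $\ell$. This gives
$$\mathbb E\big[\bar a_T+\Gamma(\bar w_T)\big]\le F(x)+\Delta,\qquad\Delta=\frac{6k(1+\ln T)}{\theta^2T}. \tag{8}$$
Averaging (4) shows that, for every outcome and every $S$,
$$\alpha f(S)\le\bar a_T+\langle\bar w_T,\mathbf 1_S\rangle. \tag{9}$$

### C.3 The outer loop

Let $\Psi(G)=\max_{z\in\mathcal X}\langle G,z\rangle-\sum_jz_j\ln z_j$, and let $x$ be the maximizer. All points of $\mathcal X$ have coordinate sum $k$. First-order optimality therefore gives $\langle G-\ln x,z\rangle\le\Psi(G)$ for all $z\in\mathcal X$. By the log-sum inequality, for any vector $g$,
$$\Psi(G+g)\le\Psi(G)+\max_{z\in\mathcal X}\sum_jz_j\ln\frac{x_je^{g_j}}{z_j}\le\Psi(G)+k\ln\Big(\frac1k\sum_jx_je^{g_j}\Big).$$
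Take $g=\bar w_T/\lambda$ and use $\ln v\le\nu(v-1)+D(\nu)$. Then
$$\lambda\big(\Psi(G+\bar w_T/\lambda)-\Psi(G)\big)\le\Gamma(\bar w_T)+\lambda kD(\nu). \tag{10}$$

*Proof of Theorem 3.1.* Let $S^*$ be an optimal base. We have $\Psi(0)\le k\ln M$, and $\Psi(G)\ge\langle G,\mathbf 1_{S^*}\rangle$ for every $G$. Sum (9) at $S^*$ over $t$, telescope (10), and take expectations using (8):
$$\alpha n\,\mathrm{OPT}\le\sum_t\mathbb EF_t(x^t)+n\Delta+\lambda k\big(nD(\nu)+\ln M\big).$$
The point $x^t$ is independent of $f_t$, so $\mathbb EF_t(x^t)=\mathbb EF_P(x^t)$. Swap rounding and $k\le\mathrm{OPT}/r$ now give
$$\frac{\mathbb Ef_P(\hat S)}{\mathrm{OPT}}\ge\alpha-\frac\lambda r\Big(D(\nu)+\frac{\ln M}n\Big)-\frac\Delta{rk}.$$
By (5) and (7), the right side equals
$$1-e^{-\theta}+\frac\lambda r\Big(\mathrm{kl}(r\|\theta r)-\frac{\ln M}n\Big)-\frac\Delta{rk}.$$
The middle term is nonnegative by hypothesis. ∎

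*Proof of Theorem 2.1(i).* Letting $T\to\infty$ gives the bound on $\mathrm{Ratio}(n)$. For the running time we may assume $\theta\ge\varepsilon$, since otherwise any output suffices. Because $\mathrm{kl}(r\|\theta r)\le r\ln(1/\theta)$, equation (1) gives
$$nr\ge\ln M/\ln(1/\varepsilon). \tag{11}$$
As $\ln M\ge1/N$, we get $1/r\le nN\ln(1/\varepsilon)$. So a polynomial $T$ suffices. ∎

### C.4 Unknown optimum

*Proof of Corollary 3.1.* Put $\xi=\varepsilon/4$. Hold out $n_2=\lfloor\xi n\rfloor$ samples and let $n_1=n-n_2$.

The map $r'\mapsto\mathrm{kl}(r'\|\theta'r')$ is convex, vanishes at $0$ and is positive elsewhere, so it is increasing. For each multiple $\theta'\in(0,1)$ of $\xi$, solve $n_1\mathrm{kl}(r'\|\theta'r')=\ln M$ for $r'$. If there is a solution $r'\le3/4$, run Algorithm 1 on the first $n_1$ samples, with parameters $(r',\theta')$ and error term at most $\xi$. As above, this takes polynomial time. Return the candidate with the largest held-out mean, or any feasible set if there is no candidate.

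Let $P\in\mathcal P_r$, and assume again that $\theta\ge\varepsilon$. Some grid point $\theta'$ lies in $[\theta-2\xi,\theta-\xi]$. By Fact A.1, $n_1\mathrm{kl}(r\|\theta'r)\ge\ln M$, so its $r'$ exists and is at most $r$. By Theorem 3.1, this candidate has expected ratio at least $1-e^{-\theta}-3\xi$.

Given the candidates, each held-out mean has variance at most $k\,\mathrm{OPT}/n_2\le\mathrm{OPT}^2/(rn_2)$. There are at most $1/\xi$ candidates, so selection loses at most $2\,\mathrm{OPT}/(\xi\sqrt{rn_2})$ in expectation. By (11), this is at most $\xi\,\mathrm{OPT}$ for large $M$. ∎

## D Functions with Many Peaks

*Proof of Lemma 4.1.* Put $U=2/\gamma$. For $z\in[0,1/R]^W$ and distinct $C,C'\in\mathcal T$, write
$$u=\sum_jz_j,\qquad v_C=\sum_{j\in C}z_j,\qquad v_{CC'}=\sum_{j\in C\cap C'}z_j\le\delta .$$
A set $S$ corresponds to $z=\mathbf 1_S/R$. We first work in the region $u\le U$.

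**Few sets are heavy.** Take $\delta\le2U/Q^2$. If $Q$ sets had $v_C>\gamma$, inclusion–exclusion would give $u>Q\gamma-Q^2\delta/2\ge U$. So fewer than $Q$ sets have $v_C>\gamma$. This proves the first claim.

**A smooth function.** Let $\sigma(0)=0$, and let $\sigma'$ be a smooth $[0,1]$-valued function that is supported in $[2\gamma,1+\gamma]$ and equals $1$ on $[3\gamma,1]$. Then $\sigma\le1-\gamma$, and $\sigma(v)\ge v-3\gamma$ on $[0,1]$.

Set $\chi(v)=\int_0^v\sigma/(1-\sigma)$. This function is nondecreasing and vanishes on $[0,2\gamma]$. Since $1+\chi'=1/(1-\sigma)$,
$$0\le\chi''\le(1+\chi')^2\le\gamma^{-2},\qquad1+\chi(1)\ge\int_0^1\frac{dv}{1+3\gamma-v}\ge\ln\frac1{3\gamma}. \tag{12}$$
Let $\omega$ be a smooth $[0,1]$-valued function that equals $0$ on $[0,\gamma]$ and $1$ on $[2\gamma,\infty)$. Define
$$\Phi=u+\sum_C\chi(v_C),\qquad E=\frac Q{\gamma^2}\sum_{\{C,C'\}}\omega(v_C)\,\omega(v_{C'})\,v_{CC'}^2,$$
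$$\tilde g=1-e^{-\Phi}+\gamma(1-e^{-u})-E .$$
The term $E$ repairs submodularity where two peaks overlap.

At any point of the region, at most $Q^2$ summands of $E$ have a nonzero value or derivative. Differentiate a summand at most twice. Every resulting term keeps a factor $v_{CC'}\le\delta$, unless both derivatives fall on $v_{CC'}^2$. So there is $c_\gamma$, depending only on $\gamma$, with $0\le E\le c_\gamma\delta$, $|\partial_jE|\le c_\gamma\delta$, and
$$\partial_i\partial_jE\ge\frac{2Q}{\gamma^2}\sum_{\{C,C'\}:\ i,j\in C\cap C'}\omega(v_C)\,\omega(v_{C'})-c_\gamma\delta .$$
Decrease $\delta$ so that $c_\gamma\delta\le\gamma e^{-U}$. In particular $E\le\gamma/2$.

**Signs of the derivatives.** Write $\Phi_j=\partial_j\Phi=1+\sum_{C\ni j}\chi'(v_C)$. Then
$$\partial_j\tilde g=e^{-\Phi}\Phi_j+\gamma e^{-u}-\partial_jE\ge0,$$
$$\partial_i\partial_j\tilde g\le e^{-\Phi}\Big(\sum_{C\ni i,j}\chi''(v_C)-\Phi_i\Phi_j\Big)-\frac{2Q}{\gamma^2}\sum_{\{C,C'\}:\ i,j\in C\cap C'}\omega(v_C)\,\omega(v_{C'}).$$
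If at most one set $C$ containing both $i$ and $j$ has $v_C>2\gamma$, the first term is nonpositive by (12). Otherwise the first term is at most $Q/\gamma^2$ and the last sum is at least $1$. In both cases $\partial_i\partial_j\tilde g\le0$.

**The set function.** Define
$$g_{\mathcal T}(S)=\frac R{1+\gamma}\min\{1,\tilde g(\mathbf 1_S/R)\}\qquad\text{for }|S|\le UR,$$
and $g_{\mathcal T}(S)=R/(1+\gamma)$ for larger $S$. When $u\ge U-1$ we have $(1+\gamma)(1-e^{-u})\ge1+\gamma/2$. So $g_{\mathcal T}$ is constant on the sets with $|S|\ge(U-1)R$.

It suffices to check monotonicity and submodularity on four sets of the form $S$, $S\cup\{i\}$, $S\cup\{j\}$, $S\cup\{i,j\}$. If $|S|+2\le UR$, both properties follow from the derivative signs, and truncation at a constant preserves them. Otherwise all four values are equal.

If no set is heavy, then $\tilde g=(1+\gamma)(1-e^{-u})$. This proves (a) for $|S|\le UR$, and for larger $S$ we use $1/(1+\gamma)\le1-e^{-u}$. Since $\gamma R\ge1$, property (a) also bounds the singleton values by $1$.

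If some $v_C\ge1$ and $|S|\le UR$, then (12) gives $\tilde g\ge1-3\gamma-\gamma/2$, which implies (b). For larger $S$, (b) is immediate. ∎

## E The Minimax Lower Bound

We prove Theorem 2.1(ii). All constants below depend only on $\varepsilon$, and $k$ and $M$ are large in terms of them.

### E.1 Parameters

Choose $\xi\le\varepsilon/4$ with $1/\xi$ an integer, and let $\vartheta=\min\{1,\ \xi\lceil\theta/\xi\rceil+\xi\}$. Then $\vartheta\le\theta+2\xi$, and $\vartheta$ belongs to a fixed finite grid in $(0,1]$. If $\vartheta<1$, Fact A.1 gives $n\,\mathrm{kl}(r\|\vartheta r)\le(1-\xi)\ln M$.

For a small $\gamma\le1/200$, set
$$p=\max\Big\{\gamma,\frac r{1-7\gamma}\Big\},\qquad\pi=\frac r{(1-7\gamma)p},\qquad R=(1-\gamma)pk .$$
Then $p\in[\gamma,4/5]$, $|p-r|\le7\gamma$, $\pi\le\min\{1,2r/\gamma\}$ and $R\ge\gamma k/2$.

For $\vartheta<1$, the function $p\mapsto\mathrm{kl}(p\|\vartheta p)/p$ extends to a positive continuous function on $[0,4/5]$. By uniform continuity, for small enough $\gamma$, independent of $r$,
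$$(1+\gamma)\,n\pi\,\mathrm{kl}(p\|\vartheta p)\le(1-\xi/2)\ln M\qquad\text{if }\vartheta<1. \tag{13}$$
Let
$$m(s)=p\vartheta^{-s}+(1-p)\Big(\frac{1-p}{1-\vartheta p}\Big)^s .$$
We have $m(0)=1$ and $m'(0)=\mathrm{kl}(p\|\vartheta p)$. By compactness, there is $s\in(0,1]$ such that for all $p\in[\gamma,4/5]$ and all grid values $\vartheta<1$,
$$m(s)-1\le(1+\gamma)\,s\,\mathrm{kl}(p\|\vartheta p). \tag{14}$$
Finally, take $Q$ and $\delta$ from Lemma 4.1, and put
$$\beta=\gamma/Q,\qquad\eta=s\xi/8,\qquad L=\lfloor M^\eta\rfloor,\qquad H=\lfloor M/L\rfloor\ge M/(2L).$$

### E.2 The distribution

Let $W=[k]\times[L]$. By Fact A.2 there is a family $\mathcal C$ of $K\ge L^{\delta\gamma k/4}$ words whose pairwise intersections have size at most $\delta\gamma k/2\le\delta R$.

The items are $W\times[H]$, so each $e\in W$ has $H$ copies. Any remaining items of $V$ have no value and are ignored. For a set $S$ of items, let $\mathrm{pr}(S)\subseteq W$ be its projection.

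The hidden parameters are a word $C^*\in\mathcal C$ and one *true copy* of each $e\in W$, all chosen independently and uniformly. Given these, a draw from $P$ is *blank*, meaning the zero function, with probability $1-\pi$. Otherwise it is
$$f(S)=g_{\mathcal T}\big(\mathrm{pr}(S\cap B)\big),$$
where all the following choices are independent:

- $\mathcal T$ contains $C^*$, and contains each other word of $\mathcal C$ with probability $\beta$;
- $B$ contains each true copy with probability $p$, and each other copy with probability $\vartheta p$.

Let $S^*$ consist of the true copies of the elements of $C^*$. For $k\ge\gamma^{-4}$, Chebyshev's inequality gives $|S^*\cap B|\ge R$ with probability at least $1-\gamma$. By Lemma 4.1(b),
$$f_P(S^*)\ge\pi(1-\gamma)(1-5\gamma)R\ge(1-7\gamma)\pi pk=rk .$$
Thus $P\in\mathcal P_r$ for every choice of the hidden parameters.

We tell the learner which samples are blank, and give it $(\mathcal T,B)$ for the others. This can only help it. Below, probabilities include the choice of the hidden parameters.

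### E.3 The learner misses the peaks

**Lemma E.1.** *For a fresh nonblank draw, the probability that $\mathcal T$ contains a set heavy for $\mathrm{pr}(\hat S)$ is at most $2\gamma$.*

*Proof.* Since $k\le2R/\gamma$, fewer than $Q$ words of $\mathcal C$ are heavy for $\mathrm{pr}(\hat S)$. Those other than $C^*$ contribute probability at most $Q\beta=\gamma$.

To bound the probability that $C^*$ is heavy, condition on which samples are blank, and let $n'$ count the others. Compare with the experiment in which $C^*$ also enters each sampled family with probability $\beta$. There $\hat S$ is independent of $C^*$, so $C^*$ is heavy with probability at most $Q/K$. The actual experiment has density at most $\beta^{-n'}$ with respect to this one. Hence
$$\Pr[C^*\text{ is heavy}]\le\frac QK\,\mathbb E\beta^{-n'}\le\frac QK\,e^{n\pi/\beta}.$$
We have $n\pi\le2ck\ln M/\gamma$ and $\ln K\ge(\delta\gamma\eta/8)\,k\ln M$. For small $c$ and large $k$, the right side is therefore at most $\gamma$. ∎

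### E.4 The learner misses the true copies

**Lemma E.2.** *If $\vartheta<1$, the expected number of true copies in $\hat S$ is at most $3\gamma k$.*

*Proof.* For an item $j$, consider its record of membership in $B$ over the nonblank samples. Let $\Lambda_j$ be the likelihood ratio of this record for probability $p$ against probability $\vartheta p$.

Fix $e\in W$, and let $Z$ be the average of $\Lambda_j$ over the $H$ copies of $e$. The likelihood of the data factors over $W$. So the posterior probability that a copy $j$ of $e$ is true equals $q_j=\Lambda_j/(HZ)$.

Given which samples are blank, $Z$ is the density of these $H$ records with respect to the law in which no copy is true. Hence
$$\Pr[Z\le\gamma/L]\le\gamma/L .$$
Let $j^*$ be the true copy of $e$. By (13) and (14),
$$\mathbb E\Lambda_{j^*}^s=(1-\pi+\pi m(s))^n\le M^{s(1-\xi/2)} .$$
Markov's inequality gives, for large $M$,
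$$\Pr\big[\Lambda_{j^*}>\gamma^2H/L\big]\le\Big(\frac{2L^2}{\gamma^2}\Big)^sM^{-4\eta}\le\frac2{\gamma^2L^2}\le\frac\gamma L .$$
Together these show that $\Pr[q_{j^*}>\gamma]\le2\gamma/L$.

Given the data, $\hat S$ is independent of the hidden parameters. The expected number of true copies in $\hat S$ is therefore
$$\mathbb E\sum_{j\in\hat S}q_j\le\gamma k+\mathbb E\sum_jq_j\mathbf 1\{q_j>\gamma\}=\gamma k+\sum_{e\in W}\Pr[q_{j^*(e)}>\gamma]\le3\gamma k. \qquad∎$$

### E.5 Completing the proof

For a fresh nonblank draw, $\mathbb E|\hat S\cap B|\le(\vartheta+3\gamma)pk$. This follows from Lemma E.2 if $\vartheta<1$, and is immediate if $\vartheta=1$. Lemma E.1, Lemma 4.1(a) and Jensen's inequality give
$$\mathbb Ef_P(\hat S)\le\pi R\Big(2\gamma+1-e^{-(\vartheta+3\gamma)/(1-\gamma)}\Big)\le rk\big(1-e^{-\vartheta}+O(\gamma)\big),$$
with an absolute implied constant.

The same bound holds for some fixed choice of the hidden parameters, and that choice has $\mathrm{OPT}\ge rk$. Its ratio is at most $1-e^{-\theta}+2\xi+O(\gamma)$. For small $\gamma$ this is at most $1-e^{-\theta}+\varepsilon$. ∎

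## F Failure of Empirical and Robust Maximization

*Proof of Theorem 2.2.* Set
$$\beta=\varepsilon/4,\quad t=\lceil2/\beta\rceil,\quad\delta=\beta/(2t),\quad L=\lfloor M\rfloor,\quad h=\lfloor\delta k/4\rfloor,\quad d=\lfloor\log_2L\rfloor .$$
Let $\Omega=[h]\times[d]$ and $m=hd$. Choose $c$ so that $ck\ln M\le\beta m$.

By Fact A.2 with $\zeta=\delta/2$, we can assign a distinct word to each $I\subseteq\Omega$. For each $i\le h$, overwrite the $i$th letter of this word with an injective encoding of row $i$ of $I$. Call the result $C_I$, a subset of $[k]\times[L]\subseteq V$. Distinct sets $C_I$ share at most $\delta k$ items.

**The main term.** Let $q(j)=k(\beta j-\delta j^2/2)$. For $j\le2t$ we have $q(j)\ge k\beta j/2\ge\delta kj$. In particular, $q(j)\ge k$ for $t\le j\le2t$. For $a\in\Omega$, define
$$\rho_a(S)=\min\Big\{k,\ \min_J\big(|S\setminus{\textstyle\bigcup}J|+q(|J|)\big)\Big\},$$
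where $J$ ranges over collections of at most $t$ sets $C_I$ with $a\notin I$, including the empty collection. The function $\rho_a$ is monotone, with $0\le\rho_a(S)\le|S|$. Moreover:

- if $a\notin I$, then $\rho_a(C_I)\le q(1)\le\beta k$;
- if $a\in I$ and $S\subseteq C_I$, then $\rho_a(S)=|S|$, because $|S\cap\bigcup J|\le\delta k|J|\le q(|J|)$.

We check that $\rho_a(S)+\rho_a(S')\ge\rho_a(S\cup S')+\rho_a(S\cap S')$. If either term on the left is $k$, this follows from monotonicity. Otherwise, let $J,J'$ attain the two minima, with unions $A,A'$, and put $b=\delta k\,|J\setminus J'|\,|J'\setminus J|$. Then
$$|S\setminus A|+|S'\setminus A'|\ge|(S\cup S')\setminus(A\cup A')|+|(S\cap S')\setminus(A\cap A')|,$$
$$\big|(A\cap A')\setminus{\textstyle\bigcup}(J\cap J')\big|\le b,$$
$$q(|J|)+q(|J'|)=q(|J\cup J'|)+q(|J\cap J'|)+b .$$
Now use $J\cup J'$ for $S\cup S'$, and $J\cap J'$ for $S\cap S'$. This is valid even if $|J\cup J'|>t$, since then $q(|J\cup J'|)\ge k$.

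**A small bonus.** A *prefix* of length $\ell\in[k]$ is a set of the form $S=C_I\cap([\ell]\times[L])$. Let $I(S)$ be the part of $I$ in the first $\min\{\ell,h\}$ rows. For a given length, $S$ and $I(S)$ determine each other.

Put $b_a(S)=1-|I(S)|/(2m^2)$ if $S$ is a prefix and either $a\in I(S)$ or the row index of $a$ exceeds $|S|$. Put $b_a(S)=0$ otherwise. With $\eta=\beta/(4N)$ and $\phi(s)=\beta s-\eta s^2$, define
$$f_a(S)=\tfrac12\big(\rho_a(S)+\phi(|S|)+\eta\,b_a(S)\big).$$
On $\{0,\dots,N\}$, the increments of $\phi$ are at least $\beta/2\ge\eta$, and its second differences equal $-2\eta$. Since $b_a\in[0,1]$, the function $f_a$ is monotone and submodular. It vanishes on $\emptyset$, and its singleton values are at most $1$.

Let $P$ be the law of $f_a$ for uniform $a\in\Omega$. Then $\mathrm{OPT}\ge f_P(C_\Omega)\ge k/2$.

**The empirical maximizer.** Let $\hat I$ be the set of sampled indices and put $\hat S=C_{\hat I}$. Since $|\hat I|\le\beta m$,
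$$f_P(\hat S)\le\tfrac12(3\beta k+\eta)\le2\beta k\le\varepsilon\,\mathrm{OPT}.$$

For each $\ell\le k$, the prefix $\hat S_\ell$ of $\hat S$ uniquely maximizes $\hat f$ among sets of size $\ell$. Indeed, it has the largest possible value $\rho_a=\ell$ on every sample, and its mean bonus is at least $1-1/(2m)$. A set with bonus zero on some sample has mean bonus at most $1-1/n\le1-1/m$. Any other set of size $\ell$ is a prefix $S$ with $I(S)\supsetneq I(\hat S_\ell)$, so its bonus is smaller. This proves (a).

Let $\psi(s)=\frac12\big(s+\phi(k)+\phi'(k)(s-k)\big)$, which is affine and increasing. We have
$$\phi(s)=\phi(k)+\phi'(k)(s-k)-\eta(s-k)^2 .$$
Hence $\hat f(S)\le\psi(|S|)$ whenever $|S|\ne k$, while $\hat f(\hat S)>\psi(k)$. So $\hat S$ uniquely maximizes $\hat f(S)-\psi(|S|)$ over all sets. It follows that the point mass on $\hat S$ uniquely maximizes $\mathbb E\hat f(S)$ subject to $\mathbb E|S|\le k$.

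Finally, every objective in (2) is at most the empirical mean. All of them equal it at $\hat S$, because all samples give $\hat S$ the same value. This proves (b). ∎

## G Coverage Functions

*Proof of Proposition 4.1.* We combine Feige's partition systems [F98] with the Hadamard code. Choose $h\ge2$ with $(1-1/h)^h\ge1/e-\varepsilon$, and a prime $q\ge h^2/\varepsilon^3$. Let $V=\mathbb F_q^d\times\mathbb F_q$. For $j\in[d]$ and $a\in\mathbb F_q$, define
$$f_{j,a}(S)=k\Pr_{i,\sigma}\big[\exists\,t\in\{0,\dots,h-1\},\ \ell\in\mathbb F_q:\ (i+te_j,\ell)\in S,\ \sigma(\ell-ta)=t\big].$$
Here $i\in\mathbb F_q^d$ and $\sigma:\mathbb F_q\to\{0,\dots,h-1\}$ are uniform and independent. This is a weighted coverage function, and each singleton has value $k\cdot(h/k)\cdot(1/h)=1$.

Choose a hidden $z\in\mathbb F_q^d$ uniformly, and let $P$ be the law of $f_{j,z_j}$ for uniform $j$. The set $\{(i,\langle z,i\rangle):i\in\mathbb F_q^d\}$ has value $k$ on every draw, as we can take $t=\sigma(\langle z,i\rangle)$.

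Give the learner the pair $(j,z_j)$ for each sample. With probability at least $1-\varepsilon$, a fresh $j$ has not been sampled. Conditioned on this, $a=z_j$ is uniform and independent of $(\hat S,j)$.

Let $Y$ count the items of $\hat S$ of the form $(i+te_j,\ell)$ with $0\le t<h$. Then $\mathbb E_iY\le h$, so $Y\le h/\varepsilon$ except with probability $\varepsilon$. Two distinct such items have the same value of $\ell-ta$ with probability at most $1/q$ over $a$. So all these values are distinct, except with further probability at most $(h/\varepsilon)^2/q\le\varepsilon$.

When they are distinct, the probability over $\sigma$ equals $1-(1-1/h)^Y$, which is concave in $Y$. Therefore
$$\mathbb Ef_P(\hat S)/k\le3\varepsilon+1-(1-1/h)^h\le1-1/e+4\varepsilon .$$
The same bound holds for some fixed $z$. ∎
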